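# A nearly dimension-free O(1/ε) alternating minimization method for bilinear problems in ℓ_q and Schatten norms, with application to analysis sparse recovery

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C25, 90C47, 94A12, 46B09

**Keywords:** Analysis sparse recovery; Alternating minimization; Saddle-point problem; Martingale; Total variation

## Abstract

Smoothing solves bilinear saddle-point problems, among them analysis sparse recovery, in $O(1/\epsilon)$ iterations. When one variable ranges over a cube, however, the constant grows as a power of the dimension. We propose a deterministic stabilized alternating minimization (StAM) method that uses the coupling operator $K$ only through a bound $M$ on its norm and one product with each of $K$ and $K^T$ per iteration.

1. For any two $\ell_q$ or Schatten balls of dimension at most $d$, with exponents in $[1,\infty]$, the duality gap after $k$ iterations is $O(M\ln^2(ed)/k)$. The logarithms disappear for fixed exponents in $(1,\infty)$. In this generality we prove that the updates exist, but not that they are cheap.
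2. For $\ell_1$, $\ell_2$ and $\ell_\infty$ balls the updates are explicit, diagonally weighted proximal steps.
3. No deterministic method attains such a bound for all norms.

For the analysis LASSO with $p$ coefficients and initial objective value $R$, we obtain accuracy $\epsilon\le R$ from $O(\kappa^2(\log p)^4R/\epsilon)$ linear solves of the classical alternating minimization type, where $\kappa$ bounds their $\ell_1$ operator norms. For periodic total variation deblurring with a discrete Gaussian kernel, $\kappa$ is polylogarithmic.

## 1. Introduction

In compressed sensing and image restoration, a signal $x\in\mathbb R^n$ has to be estimated from data

$$b=Ax+e, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $e$ is noise. The analysis model assumes that $Dx$ is sparse for a given $D\in\mathbb R^{p\times n}$. It leads to analysis basis pursuit (ABP), which for noiseless data reads

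$$\min_x\|Dx\|_1\quad\text{subject to}\quad Ax=b, \tag{2}$$

and to the analysis LASSO (ALASSO)

$$\min_x F(x):=\|Dx\|_1+\frac\mu2\|Ax-b\|_2^2 . \tag{3}$$

The alternating minimization (AM) method [2] treats (3) by alternating a shrinkage with a linear solve whose matrix is $D^TD+t\mu A^TA$. Beck [3] proved an $O(1/\epsilon^2)$ bound for this approach. Xie, Liao and Lei [1] identified AM with a proximal gradient method for a Moreau-smoothed problem, and their accelerated version, SAAM, needs $O(1/\epsilon)$ iterations.

That bound hides the dimension. Smoothing introduces an error $tp/2$, and balancing it against the accelerated rate gives $O(\sqrt p\,\|D(x^0-x^*)\|_2/\epsilon)$ iterations. If $D(x^0-x^*)$ has $s$ nonzero entries of equal size, the constant is $\sqrt{p/s}$ times the $\ell_1$ norm of this vector. The guarantee is therefore weakest for the sparsest signals.

The cause is that the dual variable of the $\ell_1$ norm ranges over a cube. The standard $O(1/\epsilon)$ methods for bilinear problems [4,5,6] need a strongly convex function of small range on each domain. On a $d$-dimensional cube that range is $\Omega(d)$ [7]. Moreover, black-box smooth minimization over a high-dimensional cube cannot be accelerated [8].

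Several ways around this obstacle are known in special cases. Sherman's area convexity [9], refined and extended in [10], gives a nearly dimension-free $O(1/\epsilon)$ bound for a cube against a simplex. It needs products with the entrywise absolute value $|K|$ of the coupling matrix, which are generally unavailable when $K$ is applied through a linear solve. With products by $K$ and $K^T$ alone, the best nearly dimension-free bound known to us is of order $\epsilon^{-2}$, as in [11]. Recently, $\tilde O(\epsilon^{-2/3})$ products were shown to suffice for a simplex against a simplex or a Euclidean ball [12]; see also [13]. Applied to a cube, that result loses a factor $d^{1/3}$. For total variation (TV) denoising, a grid-independent bound of order $\epsilon^{-3/2}$ is given in [14].

Our aim is to retain the $O(1/\epsilon)$ rate without the power of the dimension and without access to the entries of $K$. The contributions are as follows.

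- For any two normed spaces, StAM has gap $O(\beta_1\beta_2\|K\|/k)$, where $\beta_1,\beta_2$ are martingale constants of the spaces (Theorem 1). They are at most logarithmic in the dimension for all $\ell_q$ and Schatten norms, including the nuclear and spectral norms. This theorem counts products with $K$ and $K^T$ only.
- For $\ell_1$, $\ell_2$ and $\ell_\infty$ we give explicit updates. They take nearly linear time when the uncoupled terms are linear (Theorem 2).
- For some norms, a deterministic method needs a power of the dimension even for constant accuracy (Theorem 3). Some hypothesis on the norms is thus necessary.
- For (2) and (3), the factor $\sqrt p$ is replaced by logarithms and $\ell_1$ operator norms of the linear solves (Corollary 1 and Theorem 4). For periodic TV deblurring with a discrete Gaussian kernel, these norms are polylogarithmic (Corollary 2).

Section 2 collects preliminaries and Section 3 presents the method. Section 4 contains the convergence analysis and the lower bound. Section 5 treats analysis sparse recovery, and Section 6 concludes. Throughout, $C$ and $c$ denote positive absolute constants, and arithmetic is exact.

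## 2. Proximal steps and random variation

### 2.1. Proximal steps and the saddle-point model

For $w>0$, the Moreau envelope of the absolute value and its derivative are

$$h_w(s)=\min_r\Big\{|r|+\frac{(r-s)^2}{2w}\Big\},\qquad h_w'(s)=\frac{s}{\max\{w,|s|\}} .$$

If $\ell$ is proper, closed and convex, $g$ is convex and differentiable, and $z$ minimizes $\ell+g$, then

$$\ell(z)-\ell(u)\le\langle\nabla g(z),u-z\rangle\qquad(u\in\operatorname{dom}\ell). \tag{4}$$

Let $\mathcal Z,\mathcal Y$ be subspaces of Euclidean spaces, each equipped with an arbitrary norm, and let $Z,Y$ be their unit balls. Let $\varphi,\psi$ be proper closed convex functions with domains in $Z,Y$. We consider

$$\min_{z}\max_{y}\ \mathcal L(z,y):=\varphi(z)+\langle y,Kz\rangle-\psi(y), \tag{5}$$

and write $\|K\|=\max\{\langle y,Kz\rangle:z\in Z,\ y\in Y\}$. With $u$ and $v$ ranging over the domains of $\varphi$ and $\psi$, put

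$$\Phi(z)=\sup_v\mathcal L(z,v),\qquad \operatorname{gap}(z,y)=\Phi(z)-\inf_u\mathcal L(u,y).$$

The function $\Phi$ is closed and has bounded domain, so it has a minimizer.

### 2.2. Random variation

For $z^1,\dots,z^k\in Z$, set $z^0=0$ and $\Delta z^j=z^j-z^{j-1}$. The *random variation* of the sequence is

$$\rho_k(z)=\Big(\mathbb E_\sigma\Big\|\sum_{j=1}^k\sigma_j\Delta z^j\Big\|^2\Big)^{1/2},$$

where the $\sigma_j$ are independent uniform signs. It is a convex function of the sequence, and $\rho_{k-1}\le\rho_k\le\rho_{k-1}+2$.

Let $\beta(\mathcal Z)$ be the supremum of $\mathbb E\rho_k(z)$ over all $k$ and all $Z$-valued martingales $z^1,\dots,z^k$ on finite probability spaces. Clearly $\beta(\mathcal Z)\ge1$.

For $1<q<\infty$, the $\mathrm{UMD}_q$ constant of $\mathcal Z$ is the least $U$ such that $\|\sum_j\sigma_j\Delta z^j\|_{L_q}\le U\|z^k\|_{L_q}$ for all martingales and all fixed signs. Put $q^*=\max\{q,q/(q-1)\}$, with $q^*=\infty$ for $q\in\{1,\infty\}$.

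**Proposition 1.** *The following statements hold.*

*(1) The constant $\beta$ does not increase on passing to a subspace. It changes by a factor at most $a$ if the norm is replaced by one satisfying $\|\cdot\|\le\|\cdot\|'\le a\|\cdot\|$.*

*(2) $\beta(\mathcal Z)$ is at most $\sqrt2$ times the $\mathrm{UMD}_q$ constant, for every $1<q<\infty$.*

*(3) For $1\le q\le\infty$, both $\ell_q^d$ and the Schatten $q$-class of $d\times d$ matrices satisfy $\beta\le C\min\{q^*,\ln(ed)\}$.*

*Proof.* Part (1) follows from the definition. Part (2) follows from the Kahane inequality $\rho_k\le\sqrt2\,\mathbb E_\sigma\|\sum_j\sigma_j\Delta z^j\|$ [15].

The $\mathrm{UMD}_q$ constant is $q^*-1$ for $\ell_q$ [16] and at most $Cq^*$ for the Schatten class [17]. If $q^*>1+\ln(ed)$, take $q_0$ on the same side of $2$ as $q$ with $q_0^*=1+\ln(ed)$. The two norms agree within a factor $d^{1/q_0^*}\le e$, so part (1) completes the proof. ∎

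## 3. The StAM method

### 3.1. Stable rules

A *rule* on $\mathcal Z$ assigns a point $z^j\in Z$ to each finite sequence $\ell_1,\dots,\ell_j$ of proper closed convex functions with domains in $Z$. Like a proximal map, it sees $\ell_j$ before choosing $z^j$.

**Definition 1.** A rule is *$B$-stable* if, for every sequence $\ell_1,\dots,\ell_k$ and every $u\in\bigcap_j\operatorname{dom}\ell_j$,

$$\sum_{j=1}^k\big(\ell_j(z^j)-\ell_j(u)\big)+\rho_k(z)\le B. \tag{6}$$

The usual proximal analysis controls $\sum_j\|\Delta z^j\|^2$ through strong convexity. That sum equals $\rho_k^2$ for a Euclidean norm, but on a cube it can be far larger. Because $K$ is linear, control of $\rho_k$ will suffice.

We use two explicit rules.

**Rule I.** Let $\mathcal Z$ be a subspace of $\ell_1^d$. Set $w_i^0=1/d$ and

$$z^j\in\arg\min_z\Big\{\ell_j(z)+2\sum_{i=1}^d h_{w_i^{j-1}}(z_i-z_i^{j-1})\Big\},\qquad w_i^j=\max\{w_i^{j-1},|\Delta z_i^j|,|z_i^j|\}.$$

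Here the Moreau envelope serves as the proximal term, so the objective itself is not perturbed.

**Rule II.** Let the norm of $\mathcal Z$ be $\max_{i\le d}|z_i|$, where the $z_i$ are disjoint blocks of coordinates and $|\cdot|$ is the Euclidean norm. Set $\pi_i^0=4\ln(ed)/d$ and

$$z^j=\arg\min_z\Big\{\ell_j(z)+\frac12\sum_{i=1}^d\pi_i^{j-1}|z_i-z_i^{j-1}|^2\Big\},\qquad \pi_i^j=\pi_i^{j-1}\Big(1+\frac{|\Delta z_i^j|^2}{8}\Big).$$

Scalar blocks give $\ell_\infty^d$ and its subspaces, and a single block gives $\ell_2$.

### 3.2. The algorithm

**Algorithm 1 (StAM).** The input is a positive number $M\ge\|K\|$ and rules on $\mathcal Z,\mathcal Y$ with constants $B_1,B_2\ge2$. Set

$$z^0=0,\qquad y^0=0,\qquad \tau_1=\frac1{8MB_2},\qquad \tau_2=\frac1{8MB_1}.$$

For $j=1,\dots,k$:

1. Obtain $z^j$ from the first rule with $\ell_j(z)=\tau_1\big(\varphi(z)+\langle K^Ty^{j-1},z\rangle\big)$.
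2. Obtain $y^j$ from the second rule with $m_j(y)=\tau_2\big(\psi(y)-\langle y,K(2z^j-z^{j-1})\rangle\big)$.

Return the averages $\bar z^k,\bar y^k$ of these $k$ iterates.

The extrapolation is that of Chambolle and Pock [6], and the use of movement terms to absorb the coupling error follows [5,18]. Weights that grow multiplicatively with squared movement, as in Rule II, are due to Ene, Nguyen and Vladu [19], who assume smoothness with respect to a fixed diagonal matrix. The analysis of Rule I is modeled on pathwise proofs of Doob's inequalities [20]. Foster, Rakhlin and Sridharan [21] used UMD spaces in online learning to bound regret by random sums of gradients. Inequality (6) concerns random sums of the steps instead.

## 4. Convergence analysis

### 4.1. The basic estimate

**Lemma 1.** *Suppose that the second rule in Algorithm 1 is $B_2$-stable. Suppose also that the points $z^j\in Z$ satisfy (6) with $B=B_1$, for all $k$ and all $u$ in a set $\mathcal U\subseteq\operatorname{dom}\varphi$ that contains a minimizer of $\Phi$. Then*

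$$\Phi(\bar z^k)-\mathcal L(u,\bar y^k)\le\frac{17MB_1B_2}{k}\qquad(u\in\mathcal U).$$

*In particular, this bounds $\Phi(\bar z^k)-\min\Phi$. If both rules are stable, it bounds the gap.*

*Proof.* Fix $u\in\mathcal U$ and $v\in\operatorname{dom}\psi$, and put $c_j=\langle y^j-v,K(z^j-u)\rangle$. Expanding the terms gives

$$\mathcal L(z^j,v)-\mathcal L(u,y^j)=\frac{\ell_j(z^j)-\ell_j(u)}{\tau_1}+\frac{m_j(y^j)-m_j(v)}{\tau_2}+c_j-c_{j-1}+\langle\Delta y^j,K\Delta z^j\rangle. \tag{7}$$

We have $c_k-c_0=\langle y^k,Kz^k\rangle-\langle v,Kz^k\rangle-\langle y^k,Ku\rangle\le3M$. Since the signs are orthonormal and $K$ is linear,

$$\sum_{j=1}^k\langle\Delta y^j,K\Delta z^j\rangle=\mathbb E_\sigma\Big\langle\sum_j\sigma_j\Delta y^j,\ K\sum_j\sigma_j\Delta z^j\Big\rangle\le M\rho_k(y)\rho_k(z).$$

Let $\eta=1/(8MB_1B_2)$, so that $\tau_i=\eta B_i$, and let $s_k=\rho_k(z)/B_1+\rho_k(y)/B_2$. Then $3\eta M\le3/32$ and $\eta M\rho_k(y)\rho_k(z)\le s_k^2/32$. Sum (7), multiply by $\eta$, and use (6) and Jensen's inequality. Taking the supremum over $v$ yields

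$$\eta k\big(\Phi(\bar z^k)-\mathcal L(u,\bar y^k)\big)+s_k\le\frac{67+s_k^2}{32}. \tag{8}$$

When $u$ minimizes $\Phi$, the first term is nonnegative, so $s_k\le(67+s_k^2)/32$. Also $s_0=0$ and $s_k\le s_{k-1}+2$. If $s_{k-1}\le3$, then $s_k\le5$, and hence $s_k\le92/32<3$. By induction, $s_k\le3$ for all $k$.

Thus $s_k^2/32\le s_k$, and (8) gives the bound $67/(32\eta k)\le17MB_1B_2/k$ for every $u\in\mathcal U$. ∎

### 4.2. General norms

The next proof uses the minimax approach to online learning [22].

**Lemma 2.** *Every finite-dimensional normed space $\mathcal Z$ has a $\beta(\mathcal Z)$-stable rule.*

*Proof.* A rule is a family $(z_h)$ of points of $Z$, indexed by finite sequences $h$ of functions. The set of rules is compact in the product topology.

Call $\omega=(\ell_1,\dots,\ell_k,u)$, with $u\in\bigcap_j\operatorname{dom}\ell_j$, a scenario. Let $C_\omega$ denote the left side of (6). It is a convex lower semicontinuous function of the rule. By compactness, it suffices to achieve $C_\omega\le\beta(\mathcal Z)$ on each finite set $\Omega$ of scenarios.

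Appending the indicator function of $Z$ to a scenario does not decrease its cost. We may therefore assume that all scenarios in $\Omega$ have the same length $k$. For each prefix $h$ occurring in $\Omega$, restrict $z_h$ to the convex hull of the points $u$ of those scenarios that begin with $h$. All costs are finite on this product of polytopes, and the minimax theorem gives

$$\min_{(z_h)}\max_{\omega\in\Omega}C_\omega=\max_{\mathbb P}\min_{(z_h)}\mathbb E_{\mathbb P}C_\omega ,$$

where $\mathbb P$ ranges over probability distributions on $\Omega$.

Given $\mathbb P$, choose $z^j=\mathbb E[u\mid\ell_1,\dots,\ell_j]$, with any admissible value on prefixes of probability zero. Jensen's inequality gives $\mathbb E\ell_j(z^j)\le\mathbb E\ell_j(u)$. Moreover, $(z^j)$ is a $Z$-valued martingale, so $\mathbb E\rho_k(z)\le\beta(\mathcal Z)$. Hence the right side is at most $\beta(\mathcal Z)$. ∎

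**Theorem 1.** *For any finite-dimensional normed spaces $\mathcal Z,\mathcal Y$, there are deterministic rules, depending only on the spaces, such that for every problem (5) with $\|K\|\le M$ and every $k$, Algorithm 1 satisfies*

$$\operatorname{gap}(\bar z^k,\bar y^k)\le\frac{68\,\beta(\mathcal Z)\beta(\mathcal Y)M}{k}.$$

*If $\mathcal Z,\mathcal Y$ are subspaces of $\ell_q$ spaces or Schatten classes, with exponents $q_1,q_2\in[1,\infty]$ and sizes $d_1,d_2$, then*

$$\operatorname{gap}(\bar z^k,\bar y^k)\le C\min\{q_1^*,\ln(ed_1)\}\,\min\{q_2^*,\ln(ed_2)\}\,\frac Mk .$$

*Proof.* Apply Lemmas 1 and 2 with $B_1=2\beta(\mathcal Z)$ and $B_2=2\beta(\mathcal Y)$, and then Proposition 1. ∎

### 4.3. The explicit rules

The next two inequalities hold for arbitrary sequences in the unit ball, with weights generated by the recursions of Section 3.1.

**Lemma 3.** *In the setting of Rule I, for all $z^1,\dots,z^k,u\in Z$,*

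$$2\sum_{j,i}h'_{w_i^{j-1}}(\Delta z_i^j)\,(u_i-z_i^j)+\rho_k(z)\le10\ln(ed).$$

*Proof.* Fix a coordinate, omit its index, and write $j$ as a subscript. Put

$$\Delta_j=z_j-z_{j-1},\qquad \hat w_j=\max\{w_{j-1},|\Delta_j|\},\qquad \chi(z)=uz-z^2/2 .$$

Then $|z_j|\le w_j\le2\hat w_j$ and $w_j\le2$. Define

$$Q=\sum_j\frac{\Delta_j^2}{\hat w_j},\qquad V=\sum_j(w_j-\hat w_j).$$

Since $\Delta_j(u-z_j)=\chi(z_j)-\chi(z_{j-1})-\Delta_j^2/2$ and $\chi(z_0)=0$,

$$\sum_j\frac{\Delta_j(u-z_j)}{\hat w_j}=\frac{\chi(z_k)}{w_k}+\sum_j\chi(z_{j-1})\Big(\frac1{w_{j-1}}-\frac1{\hat w_j}\Big)+\sum_j\chi(z_j)\Big(\frac1{\hat w_j}-\frac1{w_j}\Big)-\frac Q2 .$$

The first term is at most $|u|$. The $j$th term of the first sum is at most $|u|(1-w_{j-1}/\hat w_j)\le|u|\ln(\hat w_j/w_{j-1})$. The $j$th term of the second sum vanishes unless $w_j=|z_j|>\hat w_j$. In that case it is at most

$$|u|\Big(\frac{w_j}{\hat w_j}-1\Big)-\frac{w_j(w_j-\hat w_j)}{2\hat w_j}\le2|u|\ln\frac{w_j}{\hat w_j}-\frac{w_j-\hat w_j}2,$$

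because $r-1\le2\ln r$ on $[1,2]$. The logarithms telescope, and we obtain

$$2\sum_j\frac{\Delta_j(u-z_j)}{\hat w_j}\le|u|\big(2+4\ln(2d)\big)-V-Q. \tag{9}$$

Next, $\hat w_j-w_{j-1}\le\Delta_j^2/\hat w_j$, so $w_k\le1/d+V+Q$. Consequently

$$\Big(\sum_j\Delta_j^2\Big)^{1/2}\le\sqrt{w_kQ}\le\frac{w_k+Q}{2}\le\frac1{2d}+V+Q. \tag{10}$$

By Minkowski's inequality, $\rho_k(z)$ is at most the sum over coordinates of the left side of (10). Adding (9) and (10) and summing over coordinates gives the bound $5/2+4\ln(2d)\le10\ln(ed)$. ∎

**Lemma 4.** *In the setting of Rule II, for all $z^1,\dots,z^k,u\in Z$,*

$$\sum_{j,i}\pi_i^{j-1}\langle\Delta z_i^j,u_i-z_i^j\rangle+\rho_k(z)\le10\ln(ed).$$

*Proof.* Put $\Lambda=\ln(ed)$ and $\Pi=\sum_i\pi_i^k/(4\Lambda)\ge1$. For a single block, with the same index convention as before,

$$2\langle\Delta_j,u-z_j\rangle=|u-z_{j-1}|^2-|u-z_j|^2-|\Delta_j|^2 .$$

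Sum by parts, using $|u-z_j|\le2$ and $\pi_{j-1}|\Delta_j|^2=8(\pi_j-\pi_{j-1})$. This gives

$$\sum_j\pi_{j-1}\langle\Delta_j,u-z_j\rangle\le\frac{\pi_0}2+2(\pi_k-\pi_0)-4(\pi_k-\pi_0)=\frac52\pi_0-2\pi_k .$$

The double sum in the lemma is therefore at most $10\Lambda-8\Lambda\Pi$. It remains to prove $\rho_k(z)\le8\Lambda\Pi$.

Since $\ln(1+s)\ge4s/5$ on $[0,1/2]$, every block satisfies

$$\sum_j|\Delta_j|^2\le10\ln\frac{\pi_k}{\pi_0}\le10\ln(d\Pi)\le10\Lambda\Pi=:V .$$

Let $\xi=\sum_j\sigma_j\Delta_j$, $\Sigma=\sum_j\Delta_j\Delta_j^T$ and $\lambda=1/(4V)$, and let $\gamma$ be an independent standard Gaussian vector. Using $\cosh s\le e^{s^2/2}$,

$$\mathbb E e^{\lambda|\xi|^2}=\mathbb E e^{\sqrt{2\lambda}\langle\gamma,\xi\rangle}\le\mathbb E e^{\lambda\langle\gamma,\Sigma\gamma\rangle}=\det(I-2\lambda\Sigma)^{-1/2}\le(1-2\lambda\operatorname{tr}\Sigma)^{-1/2}\le\sqrt2 .$$

Summing over blocks and applying Jensen's inequality gives

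$$\rho_k(z)^2=\mathbb E\max_i|\xi_i|^2\le4V\ln(\sqrt2d)\le40\Lambda^2\Pi\le(8\Lambda\Pi)^2 .\qquad∎$$

**Theorem 2.** *Let each of $\mathcal Z,\mathcal Y$ be as in Rule I or Rule II, with $d_1,d_2$ coordinates or blocks. With those rules and $B_i=10\ln(ed_i)$, Algorithm 1 satisfies*

$$\operatorname{gap}(\bar z^k,\bar y^k)\le\frac{1700\,M\ln(ed_1)\ln(ed_2)}{k}.$$

*Suppose further that $\mathcal Z,\mathcal Y$ are full coordinate spaces of total dimension $d$, and that $\varphi,\psi$ are linear on the unit balls. Then an iteration costs one product with $K$, one with $K^T$, and $O(d\log d)$ further operations.*

*Proof.* By (4) and Lemmas 3 and 4, both rules are stable with the stated constants. Lemma 1 gives the bound on the gap.

Under the further assumptions, Rule II is a blockwise projection. Rule I minimizes a separable convex piecewise quadratic function, with $O(1)$ pieces per coordinate, subject to $\|z\|_1\le1$. This is solved by sorting the $O(d)$ breakpoints of the single Lagrange multiplier. ∎

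### 4.4. Lower bounds

The exponent in Theorem 1 cannot be improved in general. For two Euclidean balls, every deterministic method making $k\le cd$ products has worst-case gap at least $cM/k$ [23].

The same holds for $\ell_{q_1}^d$ and $\ell_{q_2}^d$ with $q_1,q_2\ge2$. Indeed, by Kashin's theorem [24], Hölder's inequality and duality, there are linear maps $U_i$ that send these balls to sets lying between the Euclidean balls of radii $c$ and $1$ in $\mathbb R^{\lfloor d/2\rfloor}$. A hard Euclidean instance $(\varphi,K,\psi)$ of radius $c$ then lifts to $(\varphi\circ U_1,\,U_2^TKU_1,\,\psi\circ U_2)$, restricted to the unit balls. For some other pairs of norms faster rates are known [12].

The next theorem shows that the martingale constants cannot be replaced by logarithms of the dimension. Its proof places the resisting oracle of [23] inside a tree.

**Theorem 3.** *For every integer $T\ge1$, there are a norm on $\mathbb R^d$ with $d\le CT^{12}$ and a vector $b$ with the following property. Let $Z=Y$ be the unit ball and $\mathcal L(z,y)=\langle y,Kz-b\rangle$. Every deterministic method making $T$ products with $K$ or $K^T$ has gap at least $1/2$ for some $K$ with $\|K\|\le3$.*

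*Proof.* Put $L=T+2$, $\theta=1/(100L^2)$ and $N=16L/\theta^2$. Take the $N$-ary tree with $L$ levels. Assign Euclidean unit vectors to its nodes, with pairwise inner products at most $1/N$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $d=O(N^2L\log N)\le CT^{12}$.

Let $Z$ be the absolutely convex hull of the sums along root-to-leaf paths and the Euclidean ball of radius $1/N$. Its points have Euclidean norm at most $L$. Let $b=e_1$ be the root vector.

We construct a path and orthonormal vectors $e_1,\dots,e_L$. Denote the queries by $q^1,\dots,q^T$ and the output by $(\hat z,\hat y)$, and set $q^{T+1}=\hat z$. After $q^j$ is chosen, let $P$ project onto the span of $e_1,\dots,e_j,q^1,\dots,q^j$.

The vectors $a$ at the children of the current node have a Gram matrix of norm at most $2$. Hence $\sum_a\|Pa\|_2^2\le4L$, and some child has $\|Pa\|_2\le\theta/2$. Move to that child, and let $e_{j+1}$ be $a-Pa$ normalized. Then $\|e_{j+1}-a\|_2\le\theta$.

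With $e_0=0$, define

$$K=\sum_{i=1}^Le_i(e_i-e_{i-1})^T .$$

Its spectral norm is at most $2$. Since $q^j\perp e_i$ for $i>j$, both $Kq^j$ and $K^Tq^j$ depend only on $q^j$ and $e_1,\dots,e_{j+1}$. The queries can thus be answered consistently during the construction.

Let $s$ be the sum along a path that shares exactly $r$ nodes with the constructed path. Then $\langle e_i,s\rangle$ is within $2L\theta$ of $1$ for $i\le r$, and within $2L\theta$ of $0$ for $i>r$. For any two path sums $s,s'$, it follows that

$$|\langle s',Ks\rangle|\le(1+2L\theta)(2+4L^2\theta)\le3 .$$

Pairings involving the small ball are at most $2L/N$. Hence $\|K\|\le3$.

Finally, $\bar e=\sum_ie_i$ satisfies $K\bar e=b$ and $K^T\bar e=e_L\perp\hat z$. The sum $s^*$ along the constructed path satisfies $\|s^*-\bar e\|_2\le L\theta$. Therefore

$$\operatorname{gap}(\hat z,\hat y)\ge\langle-s^*,K\hat z-b\rangle-\langle\hat y,Ks^*-b\rangle\ge1-L\theta(2L+1)-2L^2\theta\ge\tfrac12 .\qquad∎$$

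## 5. Application to analysis sparse recovery

In this section $p\ge2$, and $\|\cdot\|_{1\to1}$ denotes the $\ell_1$ operator norm.

### 5.1. Analysis basis pursuit

Let $x^0$ be feasible for (2), and put $z_0=Dx^0$ and $\mathcal V=D(\ker A)$. Problem (2) asks for the point of least $\ell_1$ norm in $z_0+\mathcal V$. Let $P$ be any linear projection with kernel $\mathcal V$, for example the orthogonal one.

**Corollary 1.** *Suppose that a bound $\alpha\ge\max\{1,\|P\|_{1\to1}\}$ and an upper bound $R$ on the optimal value of (2) are known. For $0<\epsilon\le R$, an $\epsilon$-optimal point of $z_0+\mathcal V$ can be computed in $O(\alpha(\log p)^2R/\epsilon)$ iterations. Each applies $P$ and $P^T$ once and takes $O(p\log p)$ further operations.*

*Proof.* The point $Pz_0+R(I-P)z$ always lies in $z_0+\mathcal V$, and it equals $Rz$ whenever $Rz\in z_0+\mathcal V$. It therefore suffices to minimize its $\ell_1$ norm over $\|z\|_1\le1$. Apply Theorem 2 with $Y$ the cube, $\varphi=0$, $\psi(y)=-\langle y,Pz_0\rangle$, $K=R(I-P)$ and $M=2\alpha R$. ∎

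The corresponding bound in [11] is quadratic in both $\alpha$ and $1/\epsilon$.

### 5.2. Analysis LASSO

Assume $\ker A\cap\ker D=\{0\}$. Given $x^0$ with $R=F(x^0)>0$, put $J=\lceil\log_2p\rceil$ and, for $0\le i\le J$,

$$t_i=2^iR/p,\qquad N_i=(D^TD+t_i\mu A^TA)^{-1},\qquad S_i=DN_iD^T .$$

Applying $N_i$ is exactly the linear solve of AM and SAAM with smoothing parameter $t_i$. We use all these parameters at once, in the manner of a multilevel preconditioner [25].

**Theorem 4.** *Let $\kappa\ge\max\{1,\max_i\|S_i\|_{1\to1}\}$ be known, and let $0<\epsilon\le R$. An $\epsilon$-optimal solution of (3) can be computed in*

$$O\big(\kappa^2(\log p)^3R/\epsilon\big)$$

*iterations. Each uses $2(J+1)$ linear solves, $O(J)$ products with $A,D$ and their transposes, and $O(p\log^2p)$ further operations. The same holds for the isotropic penalty, which sums the Euclidean norms of disjoint pairs of entries of $Dx$.*

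*Proof.* Let $Y$ be the dual unit ball of the penalty, which is a cube or a product of discs. Let $x^*$ be a minimizer and put $\delta=x^*-x^0$. There is a subgradient $y^*\in Y$ of the penalty at $Dx^*$ with

$$D^Ty^*+\mu A^T(Ax^*-b)=0. \tag{11}$$

It follows that $\frac\mu2\|A\delta\|_2^2\le F(x^0)-F(x^*)\le R$. The penalty is at most $R$ at both $x^0$ and $x^*$. In either case, therefore, $\|D\delta\|_2\le2R$ and $\|D\delta\|_1\le3R$.

*Step 1: representation of $x^*$.* Let $\tilde x=N_0(D^TDx^0+t_0\mu A^Tb)$. By (11),

$$x^*-\tilde x=N_0D^T(D\delta-t_0y^*).$$

Since $N_i^{-1}-N_{i-1}^{-1}=N_{i-1}^{-1}-D^TD$, we also have

$$(N_{i-1}-N_i)D^TD=N_iD^T(I-S_{i-1})D .$$

Telescoping gives $x^*=\tilde x+\sum_{i=0}^JN_iD^T\zeta_i$, where

$$\zeta_0=-t_0y^*,\qquad \zeta_i=(I-S_{i-1})D\delta\quad(0<i<J),\qquad \zeta_J=(I-S_{J-1})D\delta+D\delta .$$

These vectors satisfy

$$\sum_i\|\zeta_i\|_1\le R+3J(1+\kappa)R+3R\le r:=10J\kappa R .$$

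The matrix $E_i=\sqrt{t_i\mu}\,AN_iD^T$ satisfies $E_i^TE_i=S_i-S_i^2$, so its spectral norm is at most $1/2$. Moreover, $(I-S_i)D\delta=\sqrt{t_i\mu}\,E_i^TA\delta$, whose squared Euclidean norm is thus at most $t_iR/2$. Using $t_0p=R$ and $t_J\ge R$, we get

$$\sum_i\frac{\|\zeta_i\|_2^2}{t_i}\le R+(J-1)\frac R4+\frac R2+8R\le10JR. \tag{12}$$

*Step 2: saddle-point form.* For $z=(z_0,\dots,z_J)$ in the unit ball of $\ell_1^{p(J+1)}$, put $x(z)=\tilde x+r\sum_iN_iD^Tz_i$, and define

$$\varphi(z)=\frac\mu2\|Ax(z)-b\|_2^2,\qquad Kz=r\sum_iS_iz_i,\qquad \psi(y)=-\langle y,D\tilde x\rangle\quad(y\in Y).$$

Then $\Phi(z)=F(x(z))$ and $\|K\|\le M:=r\kappa$. By Step 1, $u=\zeta/r$ minimizes $\Phi$, and $\Phi(u)=F(x^*)$.

By the bound on $E_i$ and the Cauchy–Schwarz inequality, the Hessian of $\varphi$ is dominated by the diagonal matrix $H$ defined by

$$\langle z,Hz\rangle=(J+1)r^2\sum_i\frac{\|z_i\|_2^2}{4t_i}.$$

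Inequality (12) gives $\langle u,Hu\rangle\le5J^2R$.

*Step 3: the iteration.* Run Algorithm 1 with Rule II on $Y$ and $B_2=10\ln(ep)$. For $z$, use Rule I with the additional proximal term

$$\frac{\tau_1}2\langle z-z^{j-1},H'(z-z^{j-1})\rangle,\qquad H'=H-\nabla^2\varphi\succeq0 .$$

By (4) and Lemma 3, inequality (6) holds for our point $u$ with constant $10\ln(ep(J+1))$ plus

$$\tau_1\sum_j\langle H'\Delta z^j,u-z^j\rangle\le\frac{\tau_1}2\langle u,Hu\rangle\le J .$$

The last inequality uses $\tau_1\le1/(80JR)$. Lemma 1 now applies with $\mathcal U=\{u\}$ and $B_1=10\ln(ep(J+1))+J$. It gives

$$F(x(\bar z^k))-F(x^*)\le\frac{17MB_1B_2}{k}\le\frac{C\kappa^2R(\log p)^3}{k}.$$

The additional term makes the quadratic part of the $z$-step diagonal. That step is therefore solved by sorting, as in Theorem 2. It requires only the vectors

$$rDN_i\big[\mu A^T(Ax(z^{j-1})-b)+D^Ty^{j-1}\big],\qquad0\le i\le J,$$

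which take $J+1$ solves. Forming $x(z^j)$ takes $J+1$ more. The $y$-step requires only $D(2x(z^j)-x(z^{j-1}))$. ∎

If the optimal value is positive, relative accuracy follows by restarting. Run the method with $\epsilon=R/4$. Either the objective value is halved and we restart, or $F(x^*)\ge R/4$.

### 5.3. TV-based image restoration

Let $D$ be the periodic forward-difference gradient on an $N\times N$ image with $n=N^2\ge4$ pixels. Let $A=\exp(-\omega D^TD)$ be the discrete Gaussian blur with parameter $\omega\ge0$. The case $\omega=0$ is denoising.

**Corollary 2.** *For anisotropic or isotropic TV, any $b$ and $\mu>0$, and $0<\epsilon\le R=F(x^0)$, an $\epsilon$-optimal image can be computed in*

$$O\big(n(\log n)^7\ln^4(e+\omega\mu R)\,R/\epsilon\big)$$

*operations.*

*Proof.* Each solve takes $O(n\log n)$ operations by FFT. By Theorem 4, it suffices to show $\|S_i\|_{1\to1}\le C\Lambda^2\log N$, where $\Lambda=\ln(e+4\omega\mu R)$.

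Put $s=t_i\mu\le2\mu R$ and $\lambda(\xi)=\sum_{a=1}^24\sin^2(\xi_a/2)$ for $\xi\in[-\pi,\pi]^2$. The four blocks of $S_i$ are convolutions. Their symbols vanish at $\xi=0$ and elsewhere equal

$$\frac{(e^{\mathrm i\xi_a}-1)(e^{-\mathrm i\xi_{a'}}-1)}{\lambda(\xi)}\,f(\lambda(\xi)),\qquad f(\lambda)=\frac1{1+e^{-g}},\quad g=\ln\frac\lambda s+2\omega\lambda .$$

Write $v=2\omega\lambda$ and $\partial=\lambda\,d/d\lambda$. Then $\partial g=1+v$ and $\partial^2g=v$. If $v\ge1$, then $g=v+\ln v-\ln(2\omega s)\ge v-\Lambda$. Hence $v\le|g|+\Lambda$ in all cases.

The first two derivatives of the logistic function are at most $e^{-|g|}$ in absolute value. It follows that $|f|+|\partial f|+|\partial^2f|\le C\Lambda^2$. Since $\lambda(\xi)\asymp|\xi|^2$, the derivatives of order $l\le2$ of each symbol are bounded by $C\Lambda^2|\xi|^{-l}$.

A smooth dyadic partition of unity on the torus splits the symbol, at all nonzero grid frequencies, into $O(\log N)$ pieces. Each is supported where $|\xi|\asymp\varrho$ for some $\varrho$, and obeys the same derivative bounds. By Cauchy–Schwarz and Parseval, its Fourier coefficients satisfy

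$$\sum_{\nu\in\mathbb Z^2}|c_\nu|\le\Big(\sum_\nu(1+\varrho|\nu|)^{-4}\Big)^{1/2}\Big(\sum_\nu(1+\varrho|\nu|)^4|c_\nu|^2\Big)^{1/2}\le C\varrho^{-1}\cdot\Lambda^2\varrho=C\Lambda^2 .$$

The kernel on the grid is the periodization of these coefficients, and periodization does not increase the $\ell_1$ norm. Summing over the pieces completes the proof. ∎

## 6. Conclusion

For bilinear problems, the $O(1/\epsilon)$ rate requires only control of the random variation of the iterates. This control is available, up to logarithms, for all $\ell_q$ and Schatten norms, and diagonal proximal steps provide it for $\ell_1$, $\ell_2$ and $\ell_\infty$. Applied to analysis sparse recovery, it removes the factor $\sqrt p$ from the smoothing bound whenever the AM solves have polylogarithmic $\ell_1$ operator norms.

The results have three limitations. The constant $\kappa$ can be as large as order $\sqrt p$, so Theorem 4 does not improve on SAAM for every $A$ and $D$. We have not given efficient rules for general $\ell_q$ or Schatten norms. Finally, the constants and logarithmic factors have not been optimized, and the method has not been tested numerically.
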